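# A DIRECT CONVERGENCE PROOF FOR A HYBRID PROJECTION ALGORITHM UNDER A WEAK BOUND ON ITS MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, direct proof that the hybrid projection algorithm of Wang and Liu (2006) converges for every solvable continuous monotone system of equations, provided that its matrices have a bounded subsequence. The proof has no case distinction and no argument by contradiction. The original statement puts no bound on the matrices and, read literally, is false. We show that convergence can fail however slowly their norms tend to infinity.

**AMS Subject Classification:** 65H10, 47H05

**Key Words:** monotone equations, global convergence, projection, linesearch

## 1. Introduction

Let $F:R^n\to R^n$ be continuous. We study an iterative method for the system

$$F(x)=0. \tag{1.1}$$

Solodov and Svaiter [4] solve monotone systems by combining an inexact Newton step, a linesearch and a projection onto a separating hyperplane. Wang and Liu [6] project onto the intersection of two halfspaces instead. Their main result, Theorem 3.1 of [6], asserts that the iterates converge to a solution from any starting point.

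When $F$ is only continuous, the difficulty is that the stepsizes $t_k$ along the directions $d^k$ have no evident positive lower bound. The usual proof first shows that $t_k\|d^k\|\to0$. It then treats the case $t_k\to0$ by extracting convergent subsequences of iterates and directions, passing to the limit in the last rejected trial of the linesearch, and reaching a contradiction. This is the route of [6], and also of the shortest proofs we know for related methods (see [1, Lemma 9 and Theorem 1] and [2, Lemma 4.2 and Theorem 4.1]).

We replace all of these steps by one observation: a single trial stepsize passes the test at every iteration with $\|d^k\|\ge\varepsilon$. Each such iteration therefore moves the iterate by at least a fixed distance, which can happen only finitely often. The estimate behind this observation is the one already needed to show that the linesearch terminates.

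The separation and Fejér monotonicity arguments below come from [4] and [6]; for the second halfspace, [6] refers to [7]. Uniform progress away from solutions is a classical idea for Armijo-type methods (see [3]), and a related compactness argument is applied to a linesearch for monotone inclusions in [5]. Our contribution is the shortened proof and the determination of the bound that it needs on the matrices $G_k$ of the algorithm.

We use the following assumptions:

(A1) the set $S$ of solutions of (1.1) is not empty;

(A2) $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in R^n$;

(A3) $\liminf_{k\to\infty}\|G_k\|<\infty$.

Only (A1) and (A2) are stated in [6]. However, the proof there passes from $d^k\to0$ to $G_kd^k\to0$ along a subsequence, which tacitly uses a bound on the matrices. Section 4 shows that the theorem is false with no such bound, and that (A3) cannot be relaxed to any rate of growth to infinity. That section plays no part in the convergence proof.

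For a nonempty closed convex set $\Omega\subseteq R^n$, let $P_\Omega[x]$ be the point of $\Omega$ nearest to $x$. We need one standard fact.

**Lemma 1.1.** *If $p=P_\Omega[x]$ and $z\in\Omega$, then $\langle z-p,x-p\rangle\le0$.*

*Proof.* The function $s\mapsto\|p+s(z-p)-x\|^2$ on $[0,1]$ is smallest at $s=0$, so its derivative there is nonnegative. □

## 2. The Algorithm

We recall the algorithm of [6], writing $d^k$ for the vector $x^k-\bar x^k$ of that paper. The point $x^{-1}$ is left unspecified there. We take $x^{-1}=x^0$, so that the second constraint is void at the first iteration.

**Algorithm 2.1.** *Step 0.* Take $x^0\in R^n$, $\sigma\in[0,1)$, $\lambda,\beta\in(0,1)$ and $\bar\mu\ge1/(\lambda(1-\sigma))$. Put $k=0$.

*Step 1.* Stop if $x^k$ solves (1.1).

*Step 2.* Take $\mu_k\in[1/(\lambda(1-\sigma)),\bar\mu]$ and a positive semidefinite matrix $G_k$, not necessarily symmetric. Find $d^k$ such that

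$$F(x^k)=(G_k+\mu_kI)d^k+r^k,\qquad \|r^k\|\le\sigma\|d^k\|. \tag{2.1}$$

*Step 3.* Put $\nu_k=(1-\sigma)\mu_k$. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$\langle F(x^k-td^k),d^k\rangle\ge\lambda\nu_k\|d^k\|^2, \tag{2.2}$$

and put $y^k=x^k-t_kd^k$.

*Step 4.* Put $x^{k+1}=P_{H_k^1\cap H_k^2}[x^k]$, where

$$H_k^1=\{x\mid\langle F(y^k),x-y^k\rangle\le0\},\qquad H_k^2=\{x\mid\langle x-x^k,x^{k-1}-x^k\rangle\le0\}.$$

Increase $k$ by one and return to Step 1.

Note that $\mu_k\ge\nu_k\ge\lambda\nu_k\ge1$. Step 2 can always be carried out, since $G_k+\mu_kI$ is invertible. The next two lemmas show that Steps 3 and 4 can be carried out as well.

**Lemma 2.1.** *We have $\|d^k\|\le\|F(x^k)\|$, and (2.2) holds whenever*

$$\|F(x^k-td^k)-F(x^k)\|\le(1-\lambda)\|d^k\|. \tag{2.3}$$

*In particular, the linesearch terminates.*

*Proof.* By (2.1),

$$\langle F(x^k),d^k\rangle\ge(\mu_k-\sigma)\|d^k\|^2\ge\nu_k\|d^k\|^2.$$

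As $\nu_k\ge1$, the Cauchy–Schwarz inequality gives the first claim and, under (2.3),

$$\langle F(x^k-td^k),d^k\rangle\ge\big(\nu_k-(1-\lambda)\big)\|d^k\|^2\ge\lambda\nu_k\|d^k\|^2.$$

Finally, $F(x^k)\ne0$ forces $d^k\ne0$ in (2.1), so (2.3) holds for all small $t$ by continuity. □

**Lemma 2.2.** *Let (A1) and (A2) hold, and let $x^*\in S$. Then at every iteration $x^*\in H_k^1\cap H_k^2$ and*

$$\|x^{k+1}-x^*\|^2+\|x^{k+1}-x^k\|^2\le\|x^k-x^*\|^2. \tag{2.4}$$

*Proof.* Monotonicity and $F(x^*)=0$ give $x^*\in H_k^1$. Suppose that $x^*\in H_k^2$, as is the case for $k=0$. Then $H_k^1\cap H_k^2$ is nonempty, so $x^{k+1}$ exists, and Lemma 1.1 gives

$$\langle x^*-x^{k+1},x^k-x^{k+1}\rangle\le0.$$

This says that $x^*\in H_{k+1}^2$, which completes the induction. On expanding the squares, the same inequality is (2.4). □

## 3. The Global Convergence

If the algorithm stops, it has found a solution. We therefore consider an infinite sequence of iterates.

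**Theorem 3.1.** *Let $F$ be continuous and satisfy (A1) and (A2). Then $d^k\to0$ in Algorithm 2.1. If (A3) also holds, then the whole sequence $\{x^k\}$ converges to a solution of (1.1).*

*Proof.* By (2.4), $\{x^k\}$ is bounded and $\sum_k\|x^{k+1}-x^k\|^2<\infty$. By Lemma 2.1, $\{d^k\}$ is bounded too. Hence one closed ball contains all the points $x^k-td^k$ with $0\le t\le1$. On this ball $F$ is uniformly continuous and $\|F\|\le M$ for some $M$.

Let $\varepsilon>0$. By uniform continuity and the boundedness of $\{d^k\}$, there is a power $\tau=\beta^m\le1$ such that

$$\|F(x^k-\tau d^k)-F(x^k)\|\le(1-\lambda)\varepsilon\qquad\text{for all }k.$$

Whenever $\|d^k\|\ge\varepsilon$, Lemma 2.1 gives $t_k\ge\tau$. Then (2.2) and $x^{k+1}\in H_k^1$ yield

$$\tau\varepsilon^2\le t_k\|d^k\|^2\le\langle F(y^k),x^k-y^k\rangle\le\langle F(y^k),x^k-x^{k+1}\rangle\le M\|x^k-x^{k+1}\|. \tag{3.1}$$

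The right-hand side tends to zero, so only finitely many $k$ have $\|d^k\|\ge\varepsilon$. Thus $d^k\to0$.

By (2.1), $\|F(x^k)\|\le(\|G_k\|+\bar\mu+\sigma)\|d^k\|$, so (A3) gives $\liminf_k\|F(x^k)\|=0$. The bounded sequence $\{x^k\}$ therefore has a cluster point $\hat x\in S$. By (2.4), $\|x^k-\hat x\|$ is nonincreasing, and hence $x^k\to\hat x$. □

**Remark 3.1.** Assumption (A3) is automatic for the Newton choice $G_k=F'(x^k)$ with $F$ continuously differentiable, because the boundedness of $\{x^k\}$ was proved without it.

**Remark 3.2.** Under (A1) and (A2) alone, the theorem and (2.1) give $F(x^k)-G_kd^k\to0$. By continuity and the last two sentences of the proof, $\{x^k\}$ converges to a solution if and only if $\liminf_k\|G_kd^k\|=0$. So the same proof covers every run for which the conclusion of [6, Theorem 3.1] is true.

**Remark 3.3.** The argument is quantitative. Squaring (3.1) and summing by means of (2.4) shows that at most $M^2\|x^0-x^*\|^2/(\tau^2\varepsilon^4)$ iterations have $\|d^k\|\ge\varepsilon$.

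## 4. The Assumption on the Matrices

We first show that (A3) cannot be dropped.

**Example 4.1.** Take $n=1$, $F(x)=x$, $x^0=1$, $\sigma=0$, $\lambda=1/2$, $\mu_k=\bar\mu=2$ and $G_k=2^{k+2}-2$. Then $d^k=2^{-k-2}x^k$. Inductively $x^k>0$, $t_k=1$ and $H_k^1=(-\infty,y^k]\subseteq H_k^2$, so that $x^{k+1}=(1-2^{-k-2})x^k$. Hence $x^k\ge1-\sum_{j\ge0}2^{-j-2}=1/2$ for all $k$, although $S=\{0\}$.

Rapid growth is not needed for such a failure. In the next statement, the condition $g_k\ge8\bar\mu^2$ affects only finitely many terms of a sequence tending to infinity.

**Proposition 4.1.** *Fix any parameters $\sigma,\lambda,\beta,\bar\mu$ allowed in Step 0, and let $g_k\to\infty$ with $g_k\ge8\bar\mu^2$. There exist a continuous $F:R^2\to R^2$ satisfying (A1) and (A2) and a run of Algorithm 2.1 such that $\|G_k\|=g_k$ and $\operatorname{dist}(x^k,S)\ge2$ for all $k$.*

*Proof.* Write $\mu=\bar\mu$. The numbers $e_k=\sup_{j\ge k}\mu\sqrt{2/g_j}$ are at most $1/2$, are nonincreasing and tend to zero. Define $\ell$ on $[0,1]$ by $\ell(0)=0$, $\ell(2^{-k})=e_k$ and linear interpolation. Put

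$$h(b)=\max\{\ell(b),\sqrt b/2\}\qquad(0\le b\le1),$$

and extend $h$ by $0$ for $b<0$ and by $1/2$ for $b>1$. Then $h$ is continuous and nondecreasing. Hence

$$F(a,b)=(\min\{a,1\},\,h(b))$$

is continuous and monotone, with $S=\{0\}\times(-\infty,0]$.

Run the algorithm from $x^0=(2+8\mu,1)$ with $\mu_k=\mu$, $r^k=0$ and $G_k=\operatorname{diag}(g_k,0)$. Writing $x^k=(a_k,b_k)$, we prove by induction that

$$2^{-k}\le b_k\le1,\qquad a_k\ge2+8\mu\sqrt{b_k},\qquad x^{k-1}-x^k\ge0\ \text{ componentwise}. \tag{4.1}$$

These relations hold for $k=0$. Suppose that they hold for $k$. Then $d^k=(p,q)$, where

$$p=\frac1{g_k+\mu},\qquad q=\frac{h(b_k)}\mu\ge\frac{e_k}\mu\ge\sqrt{2/g_k},$$

so $p\le q^2/2$. Since $p<1$ and $a_k\ge2$, we have $F(y^k)=(1,\eta)$ with $\eta=h(b_k-t_kq)\le1/2$. The test (2.2) gives $p+\eta q\ge q^2$. Therefore

$$\eta\ge\frac q2\ge\frac{\sqrt{b_k}}{4\mu}>0\qquad\text{and}\qquad p\le\eta q.$$

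As $h$ vanishes on $(-\infty,0]$, it follows from $\eta>0$ that $t_kq<b_k$.

The projection of $x^k$ onto $H_k^1$ is $x^k-\alpha(1,\eta)$, where

$$0<\alpha=\frac{t_k(p+\eta q)}{1+\eta^2}\le2\eta b_k.$$

By the last relation in (4.1), this point lies in $H_k^2$, so it equals $x^{k+1}$. Consequently,

$$0<b_k-b_{k+1}=\alpha\eta\le2\eta^2b_k\le b_k/2$$

and

$$0<a_k-a_{k+1}=\frac{b_k-b_{k+1}}\eta\le\frac{4\mu(b_k-b_{k+1})}{\sqrt{b_k}}\le8\mu\big(\sqrt{b_k}-\sqrt{b_{k+1}}\big).$$

These inequalities give (4.1) for $k+1$. Thus $\operatorname{dist}(x^k,S)\ge a_k\ge2$ for all $k$. □
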